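# When does an unknown background cost sensitivity? Compensators for general searches in binned data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A background-only sample allows one to test for a signal without assuming anything about the background. For a single known signal, the compensator-based test of Banerjee and Algeri pays for this by inflating the variance by $1+T/T_b$, where $T$ and $T_b$ are the two exposures. We determine when a price must be paid. For Poisson counts with means bounded away from zero, and any prior on the signal, we define a compensator for the whole search. We prove that a test that is exactly valid under *every* background can asymptotically attain the optimal *known-background* power if and only if the variance of the estimated compensator vanishes. This happens whenever the signal is invisible after averaging over its unknown parameters. We also show that any consistent analysis, under any background model, can be made valid under all backgrounds with effective exposure $\min(T,T_b)$. Finally, we find the sharp detection boundary for bump hunting with a misspecified background, and attain it adaptively.

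## 1. Introduction

Divide a bounded search region into bins $\mathcal X_1,\dots,\mathcal X_k$. A physics sample $n=(n_i)$ and a background-only sample $m=(m_i)$ are recorded with known exposures $T$ and $T_b$. All counts are independent Poisson variables, with
$$
E[n_i]=\nu_i+\sigma_i,\qquad E[m_i]=\tau\nu_i,\qquad \tau=\frac{T_b}{T},\qquad \pi=\frac{T}{T+T_b}. \tag{1}
$$
Here $\nu_i=T\int_{\mathcal X_i}f_b$ is the expected background and $\sigma_i\ge0$ is the expected signal. We wish to test
$$
H_0:\sigma=0\quad\text{versus}\quad H_1:\sigma\neq0. \tag{2}
$$
A possibly randomized test is called *valid at level $\alpha$* if it rejects with probability at most $\alpha$ under $H_0$ for every $\nu\in[0,\infty)^k$.

The analyst also has a postulated background $g$, with expected counts $\lambda_i=T\int_{\mathcal X_i}g$. It may be used to gain power, but validity must not depend on it. Limits are taken as $k\to\infty$, and the dependence on $k$ is suppressed. In Sections 2 and 3 we assume that
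$$
\min_i\lambda_i\ge c,\qquad\text{with } c>0 \text{ and } \tau\in(0,\infty)\text{ fixed}. \tag{3}
$$
For bins of equal volume and $g$ bounded away from zero, this covers the regime $T\asymp k$ of Algeri and Khmaladze (2024), in which the counts never become Gaussian. It also covers all denser regimes.

Banerjee and Algeri (2026a,b) treat a known signal shape. They show that one linear functional of $f_b-g$, the compensator, is all that has to be estimated. Estimating it multiplies the null variance by $1+T/T_b$, as in the on/off problem (Li and Ma, 1983). Most searches, however, involve an unknown mass, position or pattern, and already pay a trials factor (Gross and Vitells, 2010).

Existing results suggest that the two costs compound. For rare differences between two high-count tables with $T=T_b$, Donoho and Kipnis (2022) obtain a detection boundary twice the known-background boundary of Arias-Castro and Wang (2015). The permutation scan of Arias-Castro et al. (2018) loses nothing to first order, but it requires the bins to be exchangeable under the null. General results on randomization tests give optimal rates (Dobriban, 2022), which do not resolve a factor such as $1+T/T_b$. In multiple testing, pooled data are known to improve two-sample procedures (Tarone, 1990; Bourgon et al., 2010; Cai et al., 2019). We know of no result that says when the whole loss can be recovered.

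Sections 2 and 3 give a necessary and sufficient condition, at the level of the exact asymptotic power, for every prior on the signal. Section 4 treats arbitrary background models, and Section 5 treats a postulated background that is wrong. Throughout, the two samples share the same background, as in (1). Validity always holds in finite samples, whereas the power statements are asymptotic except in Theorem 2(i).

## 2. The compensator of a general search

Describe the search by an arbitrary prior $\Pi$ on $\sigma\in[0,\infty)^k$. Let $P_0^\nu$ and $P_1^\nu$ be the laws of $(n,m)$ under background $\nu$ when $\sigma=0$ and when $\sigma\sim\Pi$, respectively. We omit the superscript when $\nu=\lambda$. The likelihood ratio is
$$
\Lambda(n)=\frac{dP_1}{dP_0}=\int\prod_{i=1}^k\Big(1+\frac{\sigma_i}{\lambda_i}\Big)^{n_i}e^{-\sigma_i}\,\Pi(d\sigma),
$$
which is nondecreasing in each count. We compare two power envelopes:
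$$
\mathcal P_{\rm kn}(\alpha)=\sup\{E_1\psi:\ E_0\psi\le\alpha\},\qquad
\mathcal P_{\rm un}(\alpha)=\sup\{E_1\psi:\ \psi\text{ is valid at level }\alpha\}.
$$
The first is the Neyman–Pearson power of an analyst who is told the background. The difference $\mathcal P_{\rm kn}-\mathcal P_{\rm un}\ge0$ is the cost of guarding against all other backgrounds.

Let $H=\Lambda/(1+\Lambda)$ be the posterior probability of a signal at even prior odds, and let $e_i$ be the $i$th unit vector. Define
$$
S_i=E_0[H(n+e_i)-H(n)]=\frac{\operatorname{Cov}_0(H,n_i)}{\lambda_i},\qquad
\delta=\sum_{i=1}^kS_i(\nu_i-\lambda_i).
$$
We call $\delta$ the *compensator of the search*. It is the derivative of the expected value of $H$, in the absence of a signal, as the background moves from $\lambda$ toward $\nu$.

For a single signal of shape $f_s$ that is faint in each bin, $H$ is a function of $\sum_in_i\log(1+\sigma_i/\lambda_i)$. To first order, $S_i$ is then proportional to the binned ratio $f_s/g$, and $\delta$ is the compensator of Banerjee and Algeri up to scale.

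The background-only sample gives the unbiased estimator $\widehat\delta=\sum_iS_i(m_i/\tau-\lambda_i)$. Its variance at $\nu=\lambda$ is $V/\tau$, where
$$
V=\sum_{i=1}^k\lambda_iS_i^2 .
$$
One can bound $V$ without studying $\Lambda$. The increments of $H$ are at most those of $\Lambda$, and $E_0[\Lambda(n+e_i)-\Lambda(n)]=E_\Pi[\sigma_i]/\lambda_i$. Hence
$$
V\le\overline V=\sum_{i=1}^k\frac{(E_\Pi[\sigma_i])^2}{\lambda_i}. \tag{4}
$$
The quantity $\overline V$ is the squared significance of the *average* signal. For a bump of significance $\mu$ placed uniformly at one of $K$ disjoint locations, it equals $\mu^2/K$.

To compare backgrounds, put $\chi(a',a)=\sum_i(a_i'-a_i)^2/a_i$. Let $\mathrm{Po}(a)$ be the law of independent Poisson counts with mean vector $a$. The likelihood ratio of $\mathrm{Po}(a')$ to $\mathrm{Po}(a)$ has second moment $e^{\chi(a',a)}$, so
$$
E_{\mathrm{Po}(a')}h\le\big(e^{\chi(a',a)}E_{\mathrm{Po}(a)}h\big)^{1/2}\qquad\text{whenever }0\le h\le1. \tag{5}
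$$

## 3. Inference with a postulated or fitted background

Let $t=n+m$ be the pooled counts. Given the data, draw independent variables $n_i'\sim\mathrm{Bin}(t_i,\pi)$, and let $U,U'$ be independent uniform variables on $[0,1]$. For a tie-breaking constant $\gamma\in(0,1]$, set
$$
p=P\big(\Lambda(n')+\gamma U'\ge\Lambda(n)+\gamma U\ \big|\ n,m,U\big). \tag{6}
$$
Under $H_0$ and given $t$, the vectors $n$ and $n'$ are independent and identically distributed, whatever the background. Thus $p$ is exactly uniform. This is the classical conditional construction (Lehmann and Stein, 1949). No background is subtracted, and $m$ serves only to calibrate the known-background statistic.

As in Hoeffding (1952), the calibration is harmless if the statistic and its relabelled copy are nearly independent. Here this property is noise sensitivity, in the sense of Benjamini, Kalai and Schramm (1999). Part (i) of the next lemma adapts their theorem on monotone Boolean functions to Poisson counts.

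**Lemma 1.** *Assume (3).*

*(i) Let $h:\mathbb N^k\to[0,1]$ be nondecreasing in each coordinate, with $\sum_i\operatorname{Cov}_0(h,n_i)^2/\lambda_i\to0$. Then $\operatorname{Var}_0(E_0[h(n)\mid t])\to0$. Moreover, $E_0^\nu h-E_0h\to0$ whenever $\chi(\nu,\lambda)=O(1)$.*

*(ii) There is a nondecreasing function $\omega$, depending only on $c$ and $\tau$, such that $\omega(0+)=0$ and*
$$
P_0(n\in A,\ n'\in A)\le\omega\big(P_0(n\in A)\big)\,P_0(n\in A)\qquad\text{for all }A\subseteq\mathbb N^k .
$$

The proof is in Appendix A.1. Our main result is the following.

**Theorem 1.** *Assume (3), and let $\Pi$ be any sequence of priors on $[0,\infty)^k$. Then*
$$
\mathcal P_{\rm kn}(\alpha)-\mathcal P_{\rm un}(\alpha)\to0\ \text{ for every }\alpha\in(0,1)
\qquad\Longleftrightarrow\qquad V\to0 .
$$
*In that case, if $\gamma\to0$ and $V/\gamma^2\to0$, the valid test $\{p\le\alpha\}$ has power $\mathcal P_{\rm kn}(\alpha)-o(1)$.*

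The proof is in Appendix A.2. A single number therefore decides whether the unknown background costs anything, however nonlinear the optimal search may be. That number does not involve $\tau$, so a background-only sample of any fixed relative size suffices. The theorem also applies on the detection boundary, where the limiting power lies strictly between $\alpha$ and one.

The postulated background need not be exact. Write $\mathcal P^\nu_{\rm kn}$ for the envelope of an analyst who is told that the background is $\nu$.

**Proposition 1.** *Assume (3), $\gamma\to0$ and $\overline V/\gamma^2\to0$. If $\min_i\nu_i\ge c$ and $\chi(\nu,\lambda)=O(1)$, then the $p$-value (6), computed from $\lambda$, satisfies*
$$
P_1^\nu(p\le\alpha)=\mathcal P^\nu_{\rm kn}(\alpha)-o(1)\qquad\text{for every }\alpha\in(0,1).
$$

This covers a fitted parametric family $g_\beta$. Split the background-only events at random into two halves, estimate $\beta$ on one half, and use the other in (6). Validity is unaffected, whether or not the family contains $f_b$.

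Suppose that it does, that $\widehat\beta$ is $\sqrt T$-consistent, and that $g_\beta(x)$ is bounded away from zero and Lipschitz in $\beta$, uniformly in $x$. Then $\chi(\nu,\lambda)=O_P(1)$. Proposition 1 holds along every deterministic sequence, so it applies conditionally on $\widehat\beta$.

For consistent detection, no condition on the signals is needed, and they may have either sign.

**Proposition 2.** *Assume (3). Let $\mathcal S$ be any collection of signals with $\sigma_i\ge-\lambda_i$, or of priors on such signals. Suppose that, at $\nu=\lambda$, some tests have size tending to zero and power tending to one uniformly over $\mathcal S$. Then there are tests that are valid at levels tending to zero and whose power at $\nu=\lambda$ tends to one uniformly over $\mathcal S$. If the signals are nonnegative, the power also tends to one uniformly whenever $\chi(\nu,\lambda)=O(1)$.*

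The two propositions are proved in Appendices A.3 and A.4. In particular, under (3), every sharp detection boundary for a known background is attained, with the same constant, by a test valid under all backgrounds.

### 3.1 Case study: lines in a binned spectrum

Take $\lambda_i=c$, and place $r$ lines of $s$ expected counts each in uniformly chosen bins. Then $\overline V=r^2s^2/(ck)$. No power is lost asymptotically when $rs=o(\sqrt k)$, that is, when the lines cannot be seen in the total count.

The gain over bin-by-bin comparison can be unbounded. With a known background, the largest count detects a single line when $s\ge(1+\epsilon)\log k/\log\log k$. By Proposition 2, so does a valid test. The binomial $p$-value of bin $i$ is at least $\pi^{t_i}$, so a Bonferroni correction of these $p$-values needs $s$ of order $\log k$.

Proposition 2 also applies to the high-count model of Donoho and Kipnis (2022). When the baseline is the postulated one, their factor of two can be removed while keeping validity under all baselines.

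The lower bound in (3) cannot be dropped. Let $\lambda_i=k^{-a}$ with $0<a<1$, and let $\sigma=e_j$ with $j$ uniform. Then $V\le k^{a-1}\to0$. Fix an integer $q>1/a$. Since $P_0(\max_in_i\ge q)\to0$, we have $\mathcal P_{\rm kn}(\alpha)\ge P(\mathrm{Po}(1)\ge q)$ for large $k$. Now apply (5) to both samples, with null background $\lambda+\pi e_j$. The corresponding $\chi$ is at most $\tau$, so $\mathcal P_{\rm un}(\alpha)\le(e^\tau\alpha)^{1/2}$. For small $\alpha$, the two envelopes stay apart.

## 4. Inference under an arbitrary background model

Many analyses use background models too large for $\chi(\nu,\lambda)$ to remain bounded. We now treat the analysis as a black box, and do not assume (3).

Write $\nu=Tb$ and $\sigma=Ts$, and let $\mathcal M$ be any set of pairs $(b,s)$. An *analysis* is any test $\phi:\mathbb N^k\to[0,1]$ intended for one sample of exposure $T_0$. Its error over the model is
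$$
\operatorname{err}(\phi)=\sup_{(b,s)\in\mathcal M}\big\{E_{\mathrm{Po}(T_0b)}\phi+E_{\mathrm{Po}(T_0(b+s))}(1-\phi)\big\}.
$$
Nothing is assumed about its behaviour outside $\mathcal M$.

Suppose that $T_0=\rho\min(T,T_b)$ with $0<\rho<1$. Thin the larger sample so that both have exposure $\min(T,T_b)$, and call the results $\widetilde n$ and $\widetilde m$. Let $F(y)$ be the expected value of $\phi$ when each event of $y$ is kept independently with probability $\rho$. Define
$$
\widehat\theta_\phi=F(\widetilde n),\qquad\widehat\delta_\phi=F(\widetilde m),\qquad
p_\phi=\big\{2\max(1-\widehat\theta_\phi,\ \widehat\delta_\phi)\big\}^{1-\sqrt\rho}.
$$
The role of the compensator is played by $\widehat\delta_\phi$, the rate at which the analysis finds a signal in subsamples of the background-only data. Running an analysis on such data is the idea of the spurious-signal check (Aad et al., 2014). Averaging a decision over subsamples is familiar from stability selection (Meinshausen and Bühlmann, 2010).

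**Theorem 2.** *(i) For every $\phi$ and $\alpha\in(0,1)$, the test $\{p_\phi\le\alpha\}$ is valid at level $\alpha$. At every $(b,s)\in\mathcal M$, its power is at least*
$$
1-2\operatorname{err}(\phi)\,\alpha^{-1/(1-\sqrt\rho)} .
$$
*(ii) Let $0<\tau<\tau'<1$. There are models $\mathcal M$ with $T=k\to\infty$, and analyses with $T_0=\tau'T$ and $\operatorname{err}(\phi)\to0$, for which every test valid at level $\alpha$ has worst-case power at most $\alpha+o(1)$ over $\mathcal M$.*

The proof is in Appendix A.5. If $\operatorname{err}(\phi)\to0$, we may let $\alpha\to0$ and $\rho\to1$ slowly while the power tends to one. Thus, whatever can be detected consistently by trusting a background model at exposure $T_0$ can be detected by a valid test with $T=T_b=(1+o(1))T_0$. Part (ii) shows that, for general models, the background-only exposure cannot be reduced by any constant factor.

## 5. Bump hunting with a misspecified background

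We now quantify the loss when $g$ is wrong. We let $\alpha\to0$, as is appropriate for discovery claims, and allow $\tau$ to vary arbitrarily. In place of (3) we require only $\lambda_i>0$.

Let $S^{(1)},\dots,S^{(K)}$ be nonnegative templates with disjoint supports, normalized so that $\sum_i\lambda_i(S^{(j)}_i)^2=1$. The signal is $\sigma_i=\mu\lambda_iS_i^{(j)}$ for an unknown $j$, so that $\mu$ is its local significance under a known background. We assume that
$$
\mu\max_{i,j}S_i^{(j)}\le\kappa\quad\text{for some }\kappa\to0. \tag{7}
$$
When $T\asymp k$, this holds for bumps spread over many more than $\mu^2$ bins.

Each location has its own compensator $\delta_j=\sum_iS_i^{(j)}(\nu_i-\lambda_i)$. We measure misspecification by their spread:
$$
\mathcal N(\Delta)=\big\{\nu:\ 0\le\nu\le(1+\kappa)\lambda,\ \ \max_j\delta_j-\min_j\delta_j\le\Delta\big\},\qquad\Delta\in[0,\infty].
$$
Consider the statistics
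$$
Z_j=\sum_iS_i^{(j)}(n_i-\pi t_i),\qquad Y_j=\sum_iS_i^{(j)}(\pi t_i-\lambda_i).
$$
Up to the factor $1-\pi$, the statistic $Z_j$ is the excess in the physics sample minus the estimated compensator. The statistic $Y_j$ is the excess in the pooled sample.

Let $p_j$ be the exact upper-tail $p$-value of $Z_j$ given $t$, and let $R_j=\#\{l:Y_l\ge Y_j\}$. Define
$$
p_{\rm rank}=\min_j\ 2R_j(1+\log R_j)^2\,p_j .
$$
The trials factor of a location is thus essentially its rank in the pooled sample. Rank-based weights have been used in genetics (Ionita-Laza et al., 2007). The next result shows that they give the optimal boundary here, without knowledge of $\mu$ or $\Delta$.

**Theorem 3.** *The test $\{p_{\rm rank}\le\alpha\}$ is valid at level $\alpha$. Assume (7) and $\alpha\to0$, and put*
$$
I_1=\frac{(1-\pi)\mu^2}{2},\qquad I_2=\frac{(\pi\mu-\Delta)_+^2}{2\pi},\qquad
\Gamma=\min\Big\{\frac{I_1}{\log(1/\alpha)},\ \frac{I_1+I_2}{\log(K/\alpha)}\Big\}.
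$$
*(i) If $\liminf\Gamma>1$, the power of this test tends to one uniformly over $j\le K$ and $\nu\in\mathcal N(\Delta)$.*

*(ii) If $\limsup\Gamma<1$, the worst-case power over the same set tends to zero for every sequence of tests valid at level $\alpha$.*

The proof is in Appendix A.6.

### 5.1 Case study: the exposure needed for a discovery

Table 1 lists the resulting thresholds for $\mu^2/2$, a quantity proportional to the physics exposure.

| Setting | First-order threshold for $\mu^2/2$ |
|---|---|
| Known background (classical) | $\log(K/\alpha)$ |
| Bonferroni correction of the $p_j$, even at $\nu=\lambda$ | $(1+T/T_b)\log(K/\alpha)$ |
| Best valid test, $\Delta=0$ | $\max\{\log(K/\alpha),\ (1+T/T_b)\log(1/\alpha)\}$ |
| Best valid test, $\Delta=\infty$ | $(1+T/T_b)\log(K/\alpha)$ |

*Table 1. Detection thresholds for a bump at one of $K$ locations.*

The second row follows from Theorem 3 applied to one template at level $\alpha/K$, since the other locations contribute at most $\alpha$ to the power.

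With a good postulated background, the requirement is the *larger* of the look-elsewhere and on/off requirements, rather than the result of compounding them. The known-background threshold is reached as soon as
$$
\frac{T_b}{T}\ge\frac{\log(1/\alpha)}{\log K},
$$
and this ratio may tend to zero. The fully compounded threshold is unavoidable once the spread of the compensators reaches $\pi\mu$.

## Appendix A. Proof of main results

### A.1 Proof of Lemma 1

Unmarked norms are those of $L_2(P_0)$. Put $x_i=(n_i-\lambda_i)/\sqrt{\lambda_i}$. The orthonormal Charlier polynomials are defined by
$$
\big(1+z/\sqrt{\lambda_i}\big)^{n_i}e^{-z\sqrt{\lambda_i}}=\sum_{r\ge0}\frac{z^r}{\sqrt{r!}}\,C_{i,r}. \tag{8}
$$
They satisfy $C_{i,0}=1$, $C_{i,1}=x_i$ and
$$
\sqrt{r+1}\,C_{i,r+1}=(x_i-r/\sqrt{\lambda_i})\,C_{i,r}-\sqrt r\,C_{i,r-1}.
$$
The cumulant of $x_i$ of order $r\ge2$ is $\lambda_i^{1-r/2}$. Under (3), each moment of $x_i$, and each coefficient of $C_{i,r}$ as a polynomial in $x_i$, is therefore bounded uniformly in $i$ and $k$.

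The products $C_{\mathbf r}=\prod_iC_{i,r_i}$ form an orthonormal basis for the functions of $n$. Write $h_d$ and $h_{\le d}$ for the projections of $h$ on total degree $d$ and total degree at most $d$.

Given $n$, the variable $n_i'$ is the sum of independent $\mathrm{Bin}(n_i,\pi)$ and $\mathrm{Po}((1-\pi)\lambda_i)$ variables. Evaluating (8) at $n_i'$ and taking the conditional expectation thus replaces $z$ by $\pi z$. It follows that
$$
E_0\big[E_0[h(n)\mid t]^2\big]=E_0[h(n)h(n')]=\sum_{d\ge0}\pi^d\|h_d\|^2. \tag{9}
$$
Also by (8), the likelihood ratio $L$ of $\mathrm{Po}(\nu)$ to $\mathrm{Po}(\lambda)$ satisfies
$$
L_1=\sum_i\frac{\nu_i-\lambda_i}{\sqrt{\lambda_i}}\,x_i,\qquad\|L_d\|^2=\frac{\chi(\nu,\lambda)^d}{d!}. \tag{10}
$$

*Step 1: a fourth-moment bound.* We follow the usual induction for Bonami's inequality. Fix $d\ge1$. There is $B=B(c,d)\ge4$ such that $\|X\|_4^2\le B\|X\|^2/4$ for every $X$ in the span of $C_{i,1},\dots,C_{i,d}$. For real $a$, we have $4|aX^3|\le2a^2X^2+2X^4$, and so
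$$
E_0(a+X)^4\le a^4+8a^2\|X\|^2+3\|X\|_4^4\le(a^2+B\|X\|^2)^2 .
$$
Write a polynomial of degree at most $d$ as $q=\sum_{r=0}^dq^{(r)}C_{k,r}$, where the $q^{(r)}$ do not depend on $n_k$. The last display and Minkowski's inequality give
$$
\|q\|_4^2\le\|q^{(0)}\|_4^2+B\sum_{r\ge1}\|q^{(r)}\|_4^2 .
$$
On iterating over the coordinates, each squared coefficient of $q$ acquires at most $d$ factors $B$. Hence $\|q\|_4^2\le B^d\|q\|^2$.

For $q=(h1_A)_{\le d}$, Hölder's inequality gives $\|q\|^2=E_0[h1_Aq]\le\|h\|\,P_0(A)^{1/4}\|q\|_4$. Therefore
$$
\|(h1_A)_{\le d}\|^2\le B^dP_0(A)^{1/2}\|h\|^2. \tag{11}
$$
Taking $h=1_A$ in (9) and (11) proves (ii), with $\omega(y)=\inf_d\{B(c,d)^d\sqrt y+\pi^{d+1}\}$.

*Step 2: decoupling.* The hypothesis of (i) states that $\|h_1\|\to0$. By (9), (10) and dominated convergence, it suffices to show that $\sum_{l=1}^d\|h_l\|^2\to0$ for each fixed $d$. We use the random-partition argument of Talagrand (1996) and Keller and Kindler (2013).

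Choose $J\subseteq\{1,\dots,k\}$ uniformly at random. A nonempty set of at most $d$ indices meets $J$ in exactly one point with probability at least $2^{-d}$. Consequently, for some $J$,
$$
\sum_{l=1}^d\|h_l\|^2\le2^d\sum_{r=1}^d\sum_{j\in J}\|(u_{j,r})_{\le d}\|^2,\qquad
u_{j,r}=E_0\big[h\,C_{j,r}\mid(n_i)_{i\notin J}\big]. \tag{12}
$$

Fix $\epsilon>0$. In the polynomial $C_{j,r}$, clip $x_j$ to a large interval, and then subtract the mean. The resulting function $\widetilde C_{j,r}$ satisfies $\|C_{j,r}-\widetilde C_{j,r}\|\le\epsilon$ and is $D$-Lipschitz in $x_j$, where $D=D(c,d,\epsilon)$. Define $\widetilde u_{j,r}$ from $\widetilde C_{j,r}$ as in (12).

The functions $Dx_j\pm\widetilde C_{j,r}$ are centred and nondecreasing in $n_j$. Given all the other counts, they are therefore nonnegatively correlated with $h$. This yields
$$
|\widetilde u_{j,r}|\le D\,u_{j,1}.
$$
Centred functions of different counts are orthogonal, and $0\le h\le1$. Bessel's inequality, applied conditionally, gives the pointwise bounds
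$$
\sum_{j\in J}u_{j,r}^2\le1,\qquad\sum_{j\in J}(u_{j,r}-\widetilde u_{j,r})^2\le\epsilon^2 .
$$

Let $w_j=E_0u_{j,1}$, so that $\sum_jw_j^2\le\|h_1\|^2$. For $M>1$, let $A_j=\{u_{j,1}>Mw_j\}$. Since $u_{j,1}\ge0$, we have $P_0(A_j)\le1/M$. Decompose
$$
u_{j,r}=u_{j,r}1_{A_j}+\widetilde u_{j,r}1_{A_j^c}+(u_{j,r}-\widetilde u_{j,r})1_{A_j^c}.
$$
Apply (11) to the first term. The second has squared norm at most $D^2Mw_j^2$. Summing over $j$ gives
$$
\sum_{j\in J}\|(u_{j,r})_{\le d}\|^2\le3\big(B^dM^{-1/2}+D^2M\|h_1\|^2+\epsilon^2\big).
$$
Insert this in (12), let $k\to\infty$, and then let $M\to\infty$ and $\epsilon\to0$. $\square$

### A.2 Proof of Theorem 1

A test may be multiplied by any constant in $[0,1]$. Both envelopes therefore satisfy
$$
(a/\alpha)\,\mathcal P(\alpha)\le\mathcal P(a)\le\mathcal P(\alpha)\qquad\text{for }0<a<\alpha\le1. \tag{13}
$$

*Sufficiency.* Let $W=\Lambda(n)+\gamma U$, and put
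$$
Q(u)=P_0(W\ge u),\qquad Q_t(u)=P_0(W\ge u\mid t).
$$
Then $p=Q_t(W)$, while $p_0=Q(W)$ is the corresponding known-background $p$-value. We show that $p-p_0$ tends to zero under both $P_0$ and $P_1$.

For $a\in(0,1)$, choose $u_a$ with $Q(u_a)=a$. By Markov's inequality, $0<u_a\le2/a$. The function
$$
h^a(n)=P(W\ge u_a\mid n)=\min\{1,(\Lambda(n)+\gamma-u_a)_+/\gamma\}
$$
is a nondecreasing function of $H$, with Lipschitz constant at most $(1+u_a)^2/\gamma$. Comparing its increments with those of $H$ gives
$$
\sum_i\frac{\operatorname{Cov}_0(h^a,n_i)^2}{\lambda_i}\le\frac{(1+2/a)^4\,V}{\gamma^2}\to0 .
$$
By Lemma 1(i), $Q_t(u_a)\to a$ in $P_0$-probability. Apply this on a finite grid of values of $a$, and use the monotonicity of $Q$ and $Q_t$. We obtain $\sup_u|Q_t(u)-Q(u)|\to0$ in $P_0$-probability, and hence $E_0|p-p_0|\to0$.

The law $P_1$ need not be contiguous to $P_0$, so large values of $\Lambda$ need a separate argument. For $v\ge\ell>1$, Lemma 1(ii) and Markov's inequality give
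$$
E_0[1\{\Lambda>v\}\,p]\le P_0\big(\Lambda(n)>v-1,\ \Lambda(n')>v-1\big)\le\omega\Big(\frac1{\ell-1}\Big)P_0(\Lambda>v-1).
$$
Integrating over $v\ge\ell$ and using $E_0\Lambda=1$, we find
$$
E_0[(\Lambda-\ell)_+\,p]\le\omega\Big(\frac1{\ell-1}\Big). \tag{14}
$$
This bound does not use the monotonicity of $\Lambda$. On $\{\Lambda>\ell\}$ we also have $p_0\le1/(\ell-1)$. Thus
$$
E_1|p-p_0|\le\ell\,E_0|p-p_0|+\omega\Big(\frac1{\ell-1}\Big)+\frac1{\ell-1}.
$$
Letting $k\to\infty$ and then $\ell\to\infty$ shows that $E_1|p-p_0|\to0$.

The test $1\{W\ge u_a\}$ maximizes $E_0[W\psi]$ subject to $E_0\psi\le a$. Since $0\le W-\Lambda\le\gamma$, it follows that
$$
E_1h^a\ge\mathcal P_{\rm kn}(a)-\gamma. \tag{15}
$$
Moreover, $W\ge u_a$ implies $p_0\le a$. For $a<\alpha$ we conclude that
$$
P_1(p\le\alpha)\ge E_1h^a-o(1)\ge(a/\alpha)\,\mathcal P_{\rm kn}(\alpha)-o(1).
$$
Letting $a\uparrow\alpha$ proves sufficiency and the last assertion of the theorem.

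*Necessity.* Suppose that the difference of the envelopes tends to zero at every level. Fix $a\in(0,1)$. By (13), both envelopes are $1/a$-Lipschitz on $[a,1]$. Their difference on that interval is therefore strictly less than some $\epsilon_k\to0$.

For $u\in(0,1)$, let $\phi_u=1\{H>u\}$ and $\alpha_u=E_0\phi_u$. If $\alpha_u<a$, set $\psi_u=0$. Otherwise, choose $\psi_u$ valid at level $\alpha_u$ with $E_1\psi_u\ge E_1\phi_u-\epsilon_k$. In the latter case, with $\ell=u/(1-u)$,
$$
E_0\big[|\Lambda-\ell|\,|\phi_u-\psi_u|\big]=E_1(\phi_u-\psi_u)-\ell\,E_0(\phi_u-\psi_u)\le\epsilon_k .
$$
Since $|\Lambda-\ell|\ge|H-u|$, in both cases
$$
E_0|\phi_u-\psi_u|\le a+\epsilon_k/a+P_0(|H-u|\le a). \tag{16}
$$

We may assume $V>0$. Fix $z\in(0,1)$, and move the background in the direction that defines the compensator:
$$
\nu_i=\lambda_i\big(1+zS_i/\sqrt V\big),\qquad\chi(\nu,\lambda)=z^2 .
$$
Validity gives $E_0^\nu\psi_u\le\alpha_u$. Applying (5) to both samples, we get
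$$
E_0^\nu\phi_u-E_0\phi_u\le\big(e^{1+\tau}E_0|\phi_u-\psi_u|\big)^{1/2}.
$$
Insert (16), integrate over $u$, and use Jensen's inequality:
$$
E_0^\nu H-E_0H\le\big\{e^{1+\tau}(3a+\epsilon_k/a)\big\}^{1/2}.
$$
As $a$ is arbitrary, $\limsup(E_0^\nu H-E_0H)\le0$.

On the other hand, $E_0[Hx_i]=\sqrt{\lambda_i}\,S_i$, so (10) gives
$$
E_0^\nu H-E_0H\ge z\sqrt V-(e^{z^2}-1-z^2)^{1/2}\ge z\sqrt V-z^2 .
$$
Hence $\limsup\sqrt V\le z$ for every $z\in(0,1)$. $\square$

### A.3 Proof of Proposition 1

Let $\nu^-=\min(\nu,\lambda)$, coordinatewise. We have $|\nu_i-\lambda_i|=O(\sqrt{\lambda_i})$ uniformly in $i$, and $\nu_i,\lambda_i\ge c$. The ratios $\nu_i/\lambda_i$ are thus bounded away from zero and infinity.

It follows that $\chi$ is bounded for every pair among $\lambda,\nu,\nu^-$, also after a common $\sigma\ge0$ is added. By (5) and Jensen's inequality, the three laws $P_0,P_0^\nu,P_0^{\nu^-}$ are mutually contiguous, and so are $P_1,P_1^\nu,P_1^{\nu^-}$.

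By (4), the sufficiency argument of Appendix A.2 applies. Fix $a<\alpha$ and write $h=h^a$. Lemma 1(i) gives
$$
E_0^\nu h\to a,\qquad E_0^{\nu^-}h\to a. \tag{17}
$$
Let $y\sim\mathrm{Po}(\lambda-\nu^-)$, and define $q(n)=E_y[h(n+y)]-h(n)$. Then $0\le q\le1-h$, and $E_0^{\nu^-}q=E_0h-E_0^{\nu^-}h\to0$. By contiguity, $E_0q\to0$.

The function $q$ vanishes where $\Lambda\ge u_a$, so $E_1q\le u_aE_0q\to0$. By contiguity again, $E_1^{\nu^-}q\to0$. The monotonicity of $h$ and (15) now yield
$$
E_1^\nu h\ge E_1^{\nu^-}h=E_1h-E_1^{\nu^-}q\ge\mathcal P_{\rm kn}(a)-o(1). \tag{18}
$$
Contiguity also gives $E_1^\nu|p-p_0|\to0$. Letting $a\uparrow\alpha$, we obtain $P_1^\nu(p\le\alpha)\ge\mathcal P_{\rm kn}(\alpha)-o(1)$.

The hypotheses remain true when $\lambda$ and $\nu$ are exchanged. After this exchange, (17) and (18) provide a test with size $a+o(1)$ under $P_0$ and power at least $\mathcal P^\nu_{\rm kn}(a)-o(1)$ under $P_1$. By (13), $\mathcal P_{\rm kn}(\alpha)\ge\mathcal P^\nu_{\rm kn}(\alpha)-o(1)$. Finally, $P_1^\nu(p\le\alpha)\le\mathcal P^\nu_{\rm kn}(\alpha)$ by validity. $\square$

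### A.4 Proof of Proposition 2

Let $\phi$ be the given test, and let $0<\epsilon\to0$ bound the sum of its two worst-case error probabilities. Consider any finite mixture $P_1$ of members of $\mathcal S$, with likelihood ratio $\Lambda$, and form $p$ with $\gamma=1$. For $\ell=1+\epsilon^{-1/2}$,
$$
E_0\min(\Lambda,\ell)\le\ell E_0\phi+E_1(1-\phi)\le\ell\epsilon .
$$
By (14), $E_1p\le\epsilon'$, where $\epsilon'=\epsilon+\sqrt\epsilon+\omega(\sqrt\epsilon)\to0$ does not depend on the mixture. Thus $\{p\le\sqrt{\epsilon'}\}$ is valid at level $\sqrt{\epsilon'}$ and has power at least $1-\sqrt{\epsilon'}$ against that mixture.

The tests valid at this level form a convex set, which is compact under pointwise convergence on the countable sample space. Power is affine and continuous on this set, and it is affine in the mixing weights. By the minimax theorem (Sion, 1958), the maximum over tests and the infimum over finite mixtures can be exchanged. One valid test therefore has power at least $1-\sqrt{\epsilon'}$ throughout $\mathcal S$.

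The last assertion follows by applying (5) to the acceptance probability of this test. $\square$

### A.5 Proof of Theorem 2

Let $a\in[0,\infty)^k$. Let $y_0\sim\mathrm{Po}(\rho a)$ and $y_1,y_2\sim\mathrm{Po}((1-\rho)a)$ be independent, and put $y=y_0+y_1$ and $y'=y_0+y_2$. We claim that, for all sets $A$ and $B$,
$$
P(y\in A,\ y'\in B)\ge\{P(y\in A)\,P(y\in B)\}^{1/(1-\sqrt\rho)}. \tag{19}
$$
This is a reverse hypercontractive inequality of the kind established by Mossel, Oleszkiewicz and Sen (2013). We include a proof.

Put $\theta=\sqrt\rho$ and $q=1-\theta$. For $x\ge0$,
$$
\log(\theta x+q)\ge(x^q-1)/q-q(x-1).
$$
Indeed, the difference of the two sides vanishes at $x=1$ and has derivative $\theta/(\theta x+q)+q-x^{-\theta}$. For $x\ge1$, the derivative is at least $\theta/x+q-x^{-\theta}\ge0$, by the arithmetic–geometric mean inequality. For $x\le1$, it is nonpositive, because $\theta x+q\ge x^\theta$ and $1\le x^{-\theta}$.

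For bounded $h\ge0$ on any probability space, write $\mathsf Th=\theta h+qEh$ and $\|h\|_0=\exp E\log h$. Normalizing $Eh=1$ and taking expectations in the last display gives
$$
\|\mathsf Th\|_0\ge\|h\|_q .
$$
This extends to finite products by induction. For two factors, the reverse Minkowski inequality gives
$$
\big\|\,\|\mathsf T_1\mathsf T_2h\|_0\,\big\|_0\ge\big\|\,\|\mathsf T_2h\|_q\,\big\|_0\ge\big\|\,\mathsf T_2\|h\|_q\,\big\|_0\ge\big\|\,\|h\|_q\,\big\|_q ,
$$
where the inner norms act on the first factor and the outer norms on the second. By Jensen's inequality, on any finite product,
$$
E[\mathsf T1_A\,\mathsf T1_B]\ge\|\mathsf T1_A\|_0\,\|\mathsf T1_B\|_0\ge\{P(A)P(B)\}^{1/q}.
$$

Apply this to events determined by the sum of $J$ independent $\mathrm{Po}(a/J)$ vectors. The left side is then the expectation of the probability on the left of (19), with $\rho$ replaced by $\mathrm{Bin}(J,\rho)/J$. That probability is continuous in $\rho$, so letting $J\to\infty$ proves (19).

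*Part (i).* Put $\epsilon=\alpha^{1/(1-\sqrt\rho)}/2$, $A=\{F\ge1-\epsilon\}$ and $B=\{F\le\epsilon\}$. The test rejects exactly when $\widetilde n\in A$ and $\widetilde m\in B$. Under $H_0$, these vectors are independent with a common law $\mathrm{Po}(a)$. The size is therefore $P(y\in A)P(y\in B)$.

Since $F(y)=E[\phi(y_0)\mid y]$ and $F(y')=E[\phi(y_0)\mid y']$,
$$
P(y\in A,\ y'\in B)\le E[1_A(y)(1-\phi(y_0))]+E[1_B(y')\phi(y_0)]\le2\epsilon .
$$
By (19), the size is at most $(2\epsilon)^{1-\sqrt\rho}=\alpha$.

At $(b,s)\in\mathcal M$, we have $E(1-\widehat\theta_\phi)+E\widehat\delta_\phi\le\operatorname{err}(\phi)$. By Markov's inequality, the acceptance probability is at most $\operatorname{err}(\phi)/\epsilon$.

*Part (ii).* Choose $r\in(1/\tau',1/\tau)$. Divide the bins into $K$ windows of $w=\lceil r\log K\rceil$ bins each, and set $T=k=Kw$. In the $j$th member of $\mathcal M$, the background $\nu_i$ is zero on window $j$ and one elsewhere, and $\sigma$ is the indicator of window $j$.

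Let $\phi$ claim a signal when no window is empty. It makes no false claims within the model, and $\operatorname{err}(\phi)\le Ke^{-\tau'w}\to0$.

Relative to the null with $\nu\equiv1$, the uniform mixture of the $K$ alternatives has likelihood ratio
$$
\frac{e^{\tau w}}K\sum_{j=1}^K1\{m\text{ vanishes on window }j\}.
$$
Its variance is at most $e^{\tau w}/K\to0$. The average power of a valid test is therefore at most $\alpha+o(1)$. $\square$

### A.6 Proof of Theorem 3

The ranks are functions of $t$, and the $r$th smallest of them is at least $r$. Since $\sum_{r\ge1}r^{-1}(1+\log r)^{-2}\le2$, a union bound conditional on $t$ proves validity.

*Part (i).* Let the signal be at location $j$. All estimates below are uniform over $j$ and $\nu\in\mathcal N(\Delta)$. Put $\varepsilon=\max_{i,l}S_i^{(l)}$. Since $I_1\to\infty$, we have $\mu\to\infty$ and $\varepsilon\to0$.

By (7), $\nu_i+\sigma_i\le(1+2\kappa)\lambda_i$. Consequently,
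$$
\begin{aligned}
EZ_j&=(1-\pi)\mu,&\operatorname{Var}Z_j&\le(1-\pi)(1+2\kappa),\\
EY_l&=\delta_l+\pi\mu1\{l=j\},&\operatorname{Var}Y_l&\le\pi(1+2\kappa).
\end{aligned}
$$
In particular, $Z_j=(1-\pi)\mu(1+o_P(1))$.

The null variance of $Z_j$ given $t$ is $v=\pi(1-\pi)\sum_i(S_i^{(j)})^2t_i$. The ratio $v/(1-\pi)$ has mean at most $1+2\kappa$ and variance $O(\varepsilon^2)$. With probability tending to one, Bernstein's inequality therefore gives
$$
\log p_j\le-\frac{Z_j^2}{2v+2\varepsilon Z_j/3}\le-(1-o_P(1))I_1. \tag{20}
$$

Also with probability tending to one, $Y_j\ge\delta_j+\pi\mu-\sqrt\pi\,I_1^{1/4}$. Put $x=(\pi\mu-\Delta-\sqrt\pi\,I_1^{1/4})_+$, and fix a small $\xi>0$. For $l\ne j$, Bernstein's inequality for Poisson sums bounds the probability that $Y_l$ reaches this lower bound for $Y_j$ by
$$
\exp\Big\{-\frac{x^2}{2\pi(1+2\kappa)+2\pi\varepsilon x/3}\Big\}\le\exp\{-(1-\xi)I_2+o(I_1)\}.
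$$
Here we used $\varepsilon x\le\kappa$ and $x^2/(2\pi)\ge(1-\xi/2)I_2-\sqrt{I_1}/\xi$. By Markov's inequality, with probability tending to one,
$$
\log R_j\le\xi I_1+\big(\log K-(1-\xi)I_2\big)_+ .
$$

There is a constant $C_\xi$ with $\log\{2R(1+\log R)^2\}\le(1+\xi)\log R+C_\xi$ for all $R\ge1$. Together with (20), this gives, with probability tending to one,
$$
\log\frac{p_{\rm rank}}\alpha\le\log\frac1\alpha-(1-4\xi)I_1+(1+\xi)\big(\log K-(1-\xi)I_2\big)_+ .
$$
The right side is negative when $(1-4\xi)\Gamma>1+\xi$, which holds eventually if $\xi$ is small enough.

*Part (ii).* Passing to subsequences, we may assume that a fixed one of the two ratios defining $\Gamma$ is at most $1-\zeta$, for some $\zeta\in(0,1)$. Set
$$
(K',\Delta',I)=\begin{cases}(1,\ \pi\mu,\ I_1)&\text{for the first ratio},\\ (K,\ \min(\Delta,\pi\mu),\ I_1+I_2)&\text{for the second}.\end{cases}
$$
In both cases, $I\le(1-\zeta)\log(K'/\alpha)$ and
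$$
(\mu-\Delta')^2+\tau\Delta'^2=(1-\pi)\mu^2+\frac{(\pi\mu-\Delta')^2}{\pi}=2I. \tag{21}
$$

Let $P^{(0)}$ be the null law with background $\lambda_i(1+\Delta'\sum_{l\le K'}S_i^{(l)})$. For $j\le K'$, obtain $P^{(j)}$ by deleting the $j$th term from this background and adding the signal at $j$. The resulting background belongs to $\mathcal N(\Delta)$.

The likelihood ratio $L^{(j)}=dP^{(j)}/dP^{(0)}$ depends only on the counts in the support of $S^{(j)}$. These ratios are therefore independent under $P^{(0)}$.

Let $a'$ and $a$ be the mean vectors of $(n,m)$ under $P^{(j)}$ and $P^{(0)}$. Then $a_i'/a_i=1+O(\kappa)$, and (21) gives $\chi(a',a)=2I(1+O(\kappa))$. Under $P^{(j)}$, the mean and variance of $\log L^{(j)}$ are, respectively,
$$
\sum_i\Big(a_i'\log\frac{a_i'}{a_i}-a_i'+a_i\Big)=I(1+O(\kappa)),\qquad\sum_ia_i'\log^2\frac{a_i'}{a_i}=2I(1+O(\kappa)).
$$
With $M=(K'/\alpha)^{1-\zeta/2}$, Chebyshev's inequality yields $\max_jP^{(j)}(L^{(j)}>M)\to0$.

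Under $P^{(0)}$, the variable $\overline L=K'^{-1}\sum_jL^{(j)}1\{L^{(j)}\le M\}$ has mean at most one and variance at most $M/K'$. For any test $\psi$ valid at level $\alpha$, the Cauchy–Schwarz inequality now gives
$$
\frac1{K'}\sum_{j\le K'}E^{(j)}\psi\le o(1)+E^{(0)}[\psi\overline L]\le o(1)+\alpha+\Big(\frac{\alpha M}{K'}\Big)^{1/2}\to0.\qquad\square
$$
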